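\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\title{\bf Truthful Unit-Interval Covering:\\ The $3/2$ Barrier and How to Break It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized mechanisms for {\em Truthful Interval Covering}. In this problem, $n$ agents report unit intervals on a line, and a unit covering interval is placed so as to minimize the social cost, the total length of the agents' intervals that stays uncovered. The best known approximation ratio is $\frac32-\frac{1}{2\lfloor n/2\rfloor}$, and it is attained by a lottery over order statistics. We prove that, for every $n\ge2$, this ratio is optimal among {\em all} universally truthful mechanisms. We then break this barrier with a simple mechanism that is truthful in expectation and has approximation ratio at most $17/12$ for every $n$. The two notions of truthfulness are therefore separated for all $n\ge14$. Finally, we show a lower bound of $10/9$ for truthful-in-expectation mechanisms when $n$ is a multiple of $4$, and a tight bound of $2$ for universally truthful mechanisms under the max cost.
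\end{abstract}

\section{Introduction}

We consider the {\em Truthful Interval Covering (TIC)} problem of \citet{DFV24}. Each of $n$ agents privately knows an interval on the real line. A mechanism collects their reports and, without using payments, positions a {\em covering interval}. An agent's cost is the length of the part of her interval that is left uncovered, and the {\em social cost} is the sum of these costs. For example, the covering interval may be the hours during which a shared generator runs, and the agents' intervals the hours during which they need power. Throughout the paper we work in the main model of \citet{DFV24}, in which all intervals are known to have length $1$.

\citet{DFV24} showed that deterministic truthful mechanisms achieve an approximation ratio of $2-2/n$ and no better (for even $n$), and that randomization reduces the ratio to $5/3$. Their randomized mechanism is a {\em rank lottery}: it draws $k$ from a fixed distribution and returns the $k$-th reported interval from the left. \citet{V26} then found the best rank lottery, whose ratio is $\frac32-\frac{1}{2\lfloor n/2\rfloor}$. For arbitrary {\em universally truthful} mechanisms, that is, lotteries over deterministic truthful ones, he proved a lower bound of $9/8$ with four agents. He left two questions open. What is the optimal ratio of universally truthful mechanisms? Can one do better with mechanisms that are only {\em truthful in expectation}?

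\subsection{Our Contribution}

We answer both questions.
\begin{itemize}
\item In Section~\ref{sec:universal}, we prove that the optimal social cost ratio of universally truthful mechanisms is exactly $\frac32-\frac{1}{2\lfloor n/2\rfloor}$, for every $n\ge2$. The new part is the lower bound, which assumes no anonymity, continuity or translation invariance. It follows from a reduction: every universally truthful mechanism is matched, in terms of approximation ratio, by some rank lottery.

\item In Section~\ref{sec:tie}, we give a truthful-in-expectation mechanism, {\sc Trimmed-Pair}, with social cost ratio at most $17/12\approx1.417$ for every $n$. For $n\ge14$, this is strictly better than every universally truthful mechanism. The mechanism discards the outer sixth of the reports on each side, and samples among the rest with a bias towards intervals that overlap many others. We also prove that no truthful-in-expectation mechanism has ratio below $10/9$ when $n$ is a multiple of $4$.

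\item In Section~\ref{sec:max}, we apply the reduction to the max cost. The lower bound of $2$, which \citet{DFV24} proved for deterministic mechanisms and for rank lotteries, turns out to hold for all universally truthful mechanisms.
\end{itemize}
Section~\ref{sec:open} lists the questions that remain.

\subsection{Related Work and Discussion}

TIC belongs to approximate mechanism design without money \citep{PT13}. The closest works are those of \citet{DFV24} and \citet{V26}. We rely on them for the upper bounds in Sections~\ref{sec:universal} and~\ref{sec:max}, and the hard instances for rank lotteries in those sections are theirs as well.

For single-peaked preferences on the line, truthful rules are described by the generalized medians of \citet{M80} and \citet{BJ83}. These characterizations fail in TIC, because an agent is indifferent among all outcomes that miss her interval; Section~\ref{sec:universal} contains an example. We prove a weaker structural statement that suffices for lower bounds. Its proof follows the classical approach of examining the set of outcomes that an agent can reach by changing her report, as in \citet{BP90}.

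Our mechanism has two precedents. Restricting attention to a central block of ranks is what the optimal lotteries of \citet{V26} do. Drawing a pair of reports with a probability that depends on their distance is the idea behind the Global Pair mechanism of \citet{MP26} for two-facility location, a relative of the Proportional mechanism of \citet{LSWZ10}. Those two mechanisms favor distant pairs and open two facilities. Ours favors nearby pairs and has a single output, so its incentives and its ratio need different arguments.

\section{The Setting}\label{sec:setting}

There are $n\ge2$ agents. We identify a unit interval $I_x=[x,x+1]$ with its {\em position} $x$, so an {\em instance} is a vector $\bx=(x_1,\dots,x_n)\in\R^n$. Indices are the names of the agents; instances are not sorted unless we say so. If the covering interval has position $y$, then the {\em cost} and the {\em coverage} of an agent at $x$ are, respectively,
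\[
d(x,y)=\min\{1,|x-y|\}\qquad\text{and}\qquad \lambda(x,y)=1-d(x,y)=|I_x\cap I_y|.
\]
Note that $d$ is a metric. The {\em social cost} is $\SC(y)=\sum_i d(x_i,y)$ and the {\em max cost} is $\MC(y)=\max_i d(x_i,y)$.

A mechanism $\calM$ maps each instance to a possibly random position. Its {\em approximation ratio} for an objective is the smallest $\rho$ such that, on every instance, the expected objective value is at most $\rho$ times the optimal one. Our lower bounds invoke this guarantee only on instances with a positive optimum.

The mechanism is {\em truthful in expectation} if
\[
\E\, d(x_i,\calM(\bx))\le \E\, d(x_i,\calM(x_i',\bx_{-i}))\qquad\text{for all $\bx$, $i$ and $x_i'$.}
\]
A deterministic mechanism with this property is called {\em truthful}. A mechanism is {\em universally truthful} if it draws a seed $\sigma$ independently of the reports and runs a deterministic truthful mechanism $\calM_\sigma$, where $\calM_\sigma(\bx)$ is measurable in $\sigma$ for each $\bx$. Such a mechanism is also truthful in expectation. A {\em rank lottery} draws $k\in[n]$ independently of the reports and outputs the $k$-th smallest report. Rank lotteries are universally truthful \citep{DFV24}. A deterministic mechanism is {\em unanimous} if $\calM(z,\dots,z)=z$ for all $z$.

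We will often use the standard fact that agents with a common position cannot gain by deviating together (see, e.g., \citealp{LSWZ10}).

\begin{lemma}\label{lem:group}
Let $\calM$ be truthful in expectation, and let $\bx'$ be obtained from $\bx$ by moving some of the agents to $z$. Then $\E\,d(z,\calM(\bx'))\le\E\,d(z,\calM(\bx))$. In particular, if $\calM$ is deterministic and $\calM(\bx)=z$, then $\calM(\bx')=z$.
\end{lemma}

\begin{proof}
Move the agents one at a time. In each step, apply truthfulness to the moving agent, taking $z$ as her true position.
\end{proof}

\section{Social Cost: Universally Truthful Mechanisms}\label{sec:universal}

\citet[Theorems 2 and 3]{V26} showed that, for every $n\ge2$, the best social cost ratio of a rank lottery is $\frac32-\frac1{2\lfloor n/2\rfloor}$. We show that no other universally truthful mechanism does better.

\begin{theorem}\label{thm:universal}
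For every $n\ge2$, the smallest approximation ratio of a universally truthful mechanism for the social cost is $\frac32-\frac1{2\lfloor n/2\rfloor}$.
\end{theorem}

Deterministic truthful mechanisms for TIC can be irregular. With two agents, consider the unanimous mechanism that outputs $x_2$ if $x_1>1$ and $x_2<0$, and the median of $x_1,x_2,0$ otherwise. Agent $2$ always gets the nearest position that she can reach. So does agent $1$, except when everything she can reach costs her $1$. Hence the mechanism is truthful, but it is discontinuous and thus not a generalized median. We will show that such irregularities disappear on sorted instances that lie far enough to the right. We begin with two lemmas, about one agent and two agents.

\begin{lemma}\label{lem:gap}
Let $\varphi:\R\to\R$ satisfy $d(z,\varphi(z))\le d(z,\varphi(z'))$ for all $z,z'$. Suppose that $\varphi(a)\ne a$ and $\varphi(b)=b$. Then there are $t$ and $c$ with $\varphi(t)=c$ and $|t-c|<1$ such that $a<t<c\le b$ (if $a<b$) or $b\le c<t<a$ (if $b<a$).
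\end{lemma}

\begin{proof}
Let $Q$ be the range of $\varphi$. Every $z$ in the closure of $Q$ has $d(z,\varphi(z))=0$, so $Q$ is closed and is the set of fixed points of $\varphi$. Thus $a\notin Q$ and $b\in Q$. Among the points of $Q$ on the segment between $a$ and $b$, let $c$ be the closest to $a$. If $t$ lies strictly between $a$ and $c$ and is sufficiently close to $c$, then $|t-c|<1$ and $c$ is the unique point of $Q$ nearest to $t$. Hence $\varphi(t)=c$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $g$ be a deterministic truthful mechanism for two agents such that $g(z,z)=z$ for all $z\in[a,b]$. Suppose that $g(a,w_0)=a$ for some $w_0\in(a,b]$ with $w_0<a+1$. Then $g(z,w)=z$ whenever $a\le z\le w\le b$.
\end{lemma}

\begin{proof}
Call a pair $(z,w)$ of points of $[a,b]$ {\em close} if $z<w<z+1$. Every close pair has the following properties.
\begin{itemize}
\item[(i)] {\em $g(z,w)\in[z,w]$.} The first agent can force the outcome $w$, and the second can force $z$. So $g(z,w)$ is within distance $w-z$ of both $z$ and $w$.

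\item[(ii)] {\em If $g(z,w)=z$, then $g(y,w)=y$ for all $y\in[z,w]$. If $g(z,w)=w$, then $g(z,y)=y$ for all $y\in[z,w]$.} If the first statement failed for some $y$, then Lemma~\ref{lem:gap}, applied to $g(\cdot,w)$, would give $z\le c<t<y$ with $g(t,w)=c$, contradicting (i). The second statement is symmetric.

\item[(iii)] {\em If $g(z,w)=z$, then $g(z,w')=z$ for every close pair $(z,w')$.} Otherwise, $y=g(z,w')$ lies in $(z,w']$ by (i), and $g(z,y)=y$ by Lemma~\ref{lem:group}. By (ii), the second agent can then force the outcome $\min\{y,w\}$. When her position is $w$, she strictly prefers this outcome to $z$, a contradiction.
\end{itemize}
Call $z\in[a,b]$ {\em good} if $g(z,w)=z$ for every close pair $(z,w)$. The point $a$ is good by (iii), and $b$ is good vacuously. If $z$ is good and $z<y<\min\{b,z+1\}$, pick $w$ with $y<w<\min\{b,z+1\}$. Then $g(y,w)=y$ by (ii), so $y$ is good by (iii). Repeating this step shows that every point of $[a,b]$ is good.

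Now suppose that $g(z,w)\neq z$ for some $a\le z<w\le b$. Since $g(w,w)=w$, Lemma~\ref{lem:gap} gives a close pair $(t,c)$ with $g(t,w)=c$. By Lemma~\ref{lem:group}, $g(t,c)=c$, which is impossible because $t$ is good.
\end{proof}

\begin{lemma}\label{lem:structure}
For every deterministic, truthful and unanimous mechanism $\calM$, there are $k\in[n]$ and $\tau\in\R$ such that $\calM(\bx)=x_k$ whenever $\tau\le x_1\le\dots\le x_n$.
\end{lemma}

\begin{proof}
For $j\in[n]$, let $g_j(z,w)$ be the outcome when agents $1,\dots,j$ report $z$ and the others report $w$. By Lemma~\ref{lem:group}, $g_j$ is a truthful mechanism for two agents. Let $k$ be the smallest index for which there are $\tau$ and $w_0\in(\tau,\tau+1)$ with $g_k(\tau,w_0)=\tau$, and fix such a $\tau$. The index exists because $g_n(z,w)=z$. We use induction on the number $q$ of distinct positions in $\bx$.

For $q\le2$, let $\tau\le z\le w$. Lemma~\ref{lem:two} gives $g_k(z,w)=z$, and then Lemma~\ref{lem:group} gives $g_j(z,w)=z$ for all $j\ge k$. For $j<k$ we must show that $g_j(z,w)=w$. If this fails, then Lemma~\ref{lem:gap}, applied to $g_j(z,\cdot)$ and its fixed point $z$, gives $c<t<c+1$ with $g_j(z,t)=c$. Hence $g_j(c,t)=c$, contradicting the minimality of $k$.

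Now let $\bx$ have the distinct positions $y_1<\dots<y_q$, where $q\ge3$. Let $G_j$ be the set of agents at $y_j$, and let $k\in G_h$.

\medskip\noindent{\bf Case 1: $1<h<q$.}
Let $g(z,w)$ be the outcome when $G_h$ reports $z$, $G_{h+1}$ reports $w$, and all others report as in $\bx$. This is a truthful mechanism for two agents. For $z,w\in[y_{h-1},y_{h+1}]$, the instances defining $g(z,z)$ and $g(y_{h-1},w)$ are sorted and have fewer than $q$ distinct positions. By induction, $g(z,z)=z$ and $g(y_{h-1},w)=y_{h-1}$. Lemma~\ref{lem:two} now gives $\calM(\bx)=g(y_h,y_{h+1})=y_h$.

\medskip\noindent{\bf Case 2: $h=1$ or $h=q$.}
Suppose that $h=1$. Let $\varphi(z)$ be the outcome when $G_1$ reports $z$ and all others report as in $\bx$. By induction, $\varphi(y_2)=y_2$. If $\varphi(y_1)\ne y_1$, then Lemma~\ref{lem:gap} gives $y_1<t<c\le y_2$ with $\varphi(t)=c$. The outcome remains $c$ when all agents outside $G_1$ move to $c$. But the resulting instance is sorted, has two positions, and has agent $k$ at $t$, which contradicts the base case. The argument for $h=q$ is the mirror image, with $y_{q-1}\le c<t<y_q$.
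\end{proof}

The threshold $\tau$ depends on the mechanism and need not be bounded over the support of a lottery. A limit argument takes care of this.

\begin{lemma}\label{lem:reduction}
Fix either the social cost or the max cost. If a universally truthful mechanism has approximation ratio $\rho<\infty$, then some rank lottery has approximation ratio at most $\rho$.
\end{lemma}

\begin{proof}
We first show that $\calM_\sigma$ is almost surely unanimous. Fix $z$, and let $\bx^\varepsilon=(z,\dots,z,z+\varepsilon)$, whose optimum is at most $\varepsilon$. Truthfulness for agent $n$, and then the approximation guarantee, give
\[
\E\,d(z,\calM(z,\dots,z))\le\E\,d(z,\calM(\bx^\varepsilon))\le\rho\varepsilon
\]
for every $\varepsilon>0$. So, almost surely, $\calM_\sigma(z,\dots,z)=z$ for all rational $z$. For such $\sigma$, any real $y$ and any rational $z$, Lemma~\ref{lem:group} gives $d(y,\calM_\sigma(y,\dots,y))\le d(y,z)$. Letting $z\to y$ proves unanimity.

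Let $k(\sigma)$ be the index given by Lemma~\ref{lem:structure} for $\calM_\sigma$. Write $\bx+t$ for the instance $\bx$ shifted by $t$. For every sorted $\bx$, almost surely $\calM_\sigma(\bx+t)-t=x_{k(\sigma)}$ for all sufficiently large integers $t$. Taking $\bx=(1,\dots,n)$ shows that $k(\sigma)$ is measurable, so it defines a rank lottery. Both objectives are bounded and invariant under shifts. By dominated convergence, the expected objective value of this lottery on $\bx$ is the limit of that of $\calM$ on $\bx+t$, and is therefore at most $\rho$ times the optimum of $\bx$. This suffices, since neither the lottery nor the objective depends on the names of the agents.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
The theorem follows from Lemma~\ref{lem:reduction} and the result of \citet{V26} stated above. For completeness, we recall why rank lotteries obey the lower bound. It is trivial for $n\le3$, so let $a=\lfloor n/2\rfloor\ge2$ and $b=n-a$. Consider a rank lottery with ratio $\rho$ that picks a rank $k\le a$ with probability $\theta$.

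Put the last $b$ agents at one position and the first $a$ agents at distinct positions to its left, with all gaps at least $1$. The optimum is at most $a$, and choosing one of the first $a$ agents costs $a+b-1$. So $\rho-1\ge\theta(b-1)/a$. Grouping the first $a$ agents and spreading the last $b$ gives $\rho-1\ge(1-\theta)(a-1)/b$. Hence
\[
1\le(\rho-1)\Big(\frac a{b-1}+\frac b{a-1}\Big)=(\rho-1)\,\frac{2a}{a-1},
\]
where the equality holds for both $b=a$ and $b=a+1$. This gives $\rho\ge\frac32-\frac1{2a}$.
\end{proof}

\section{Social Cost: Truthful-in-Expectation Mechanisms}\label{sec:tie}

The instances above show where rank lotteries lose: they cannot tell a half of the agents that is grouped from a half that is spread out. The following mechanism can.

\begin{definition}[{\sc Trimmed-Pair}]
Form a list with six copies of every report. Delete its $n$ smallest and its $n$ largest entries, and call the remaining entries $z_1\le\dots\le z_{4n}$ the {\em core}. Draw an ordered pair $(i,j)\in[4n]^2$, allowing $i=j$, with probability proportional to $1+\lambda(z_i,z_j)$. Output $z_i$.
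\end{definition}

The copies serve only to trim exactly one sixth from each side for every $n$. An agent can change the weights of her pairs by misreporting, but we show that this never makes up for the displacement of her own entries.

\begin{theorem}\label{thm:truthful}
{\sc Trimmed-Pair} is truthful in expectation.
\end{theorem}

\begin{proof}
Take an arbitrary list of $6n$ numbers, and replace one entry $x$ by $x'$. We show that the expected coverage of position $x$ does not increase. The theorem follows by changing the six copies of an agent's report one at a time.

Let $y_1\le\dots\le y_{6n-1}$ be the other entries, let $J=[y_n,y_{5n}]$, and let $t$ and $t'$ be the points of $J$ nearest to $x$ and $x'$. The core consists of the fixed entries $y_{n+1},\dots,y_{5n-1}$ and one variable entry, which changes from $t$ to $t'$. For $y\in J$ we have $|x-y|=|x-t|+|t-y|$. Let $\eta=1-|x-t|$. If $\eta\le0$, the coverage is $0$ both before and after the change. Otherwise,
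\[
\lambda(x,y)=\eta f(y)\quad\text{for all }y\in J,\qquad\text{where } f(y)=\max\{0,\,1-|t-y|/\eta\}.
\]
We have $f(t)=1$ and $0\le f(y)\le\lambda(t,y)$. In particular, $\delta=1-f(t')$ satisfies $\delta\ge d(t,t')$.

Let $U\in[0,1]$ be the expected value of $f$ at the output before the change. Keeping $U$ fixed, consider the following function of the core:
\[
\Phi=\sum_{i,j}\big(1+\lambda(z_i,z_j)\big)\big(f(z_i)+f(z_j)-2U\big).
\]
Since the weights are symmetric, $\Phi$ is a positive multiple of $\E f(\text{output})-U$. Thus $\Phi=0$ before the change, and it suffices to show that none of its terms increases.

The diagonal term of the variable entry decreases by $4\delta$. A term that pairs the variable entry with a fixed entry $y$ changes from $w\beta$ to $w'(\beta-\delta)$, where
\[
w=1+\lambda(t,y),\qquad w'=1+\lambda(t',y),\qquad \beta=1+f(y)-2U.
\]
So we need $(w'-w)\beta\le\delta w'$. We have $-1\le\beta\le w$ and, by the triangle inequality, $|w'-w|\le\delta$. If $w'\ge w$, then $(w'-w)\beta\le\delta w\le\delta w'$. If $w'<w$, then $(w'-w)\beta\le w-w'\le\delta\le\delta w'$. All other terms are unchanged.
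\end{proof}

\begin{theorem}\label{thm:ratio}
For every $n$, the approximation ratio of {\sc Trimmed-Pair} for the social cost is at most $17/12$.
\end{theorem}

\begin{proof}
Fix an instance. The mechanism commutes with shifts and reflections of the line. So we may assume that position $0$ is optimal, and that
\[
\ell_-=\min\{1,\max\{0,-z_1\}\}\qquad\text{and}\qquad \ell_+=\min\{1,\max\{0,z_{4n}\}\}
\]
satisfy $\ell_-\le\ell_+$. Let $T=\ell_-+\ell_+$.

Let $Y$ and $Y'$ be independent, uniformly random entries of the core. All expectations in this proof refer to them. Define $u(y)=\E\,\lambda(y,Y')$ and
\[
u=u(Y),\qquad v=\lambda(0,Y),\qquad \bar u=\E u,\qquad p=\E v=u(0).
\]
A prime on a function of $Y$ denotes the same function of $Y'$. Observe that the mechanism outputs the entry $z_i$ with probability proportional to $1+u(z_i)$.

We first reduce the theorem to an inequality about the core alone. Let $a_1,\dots,a_n\le z_1$ and $b_1,\dots,b_n\ge z_{4n}$ be the deleted entries, and let $D(y)=\frac1n\sum_i\big(d(a_i,y)+d(b_i,y)\big)$. Summing over all $6n$ entries gives
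\[
\tfrac{3}{2n}\SC(y)=1-u(y)+\tfrac14D(y).
\]
We have $D(0)\ge T$, because $d(a_i,0)\ge\ell_-$ and $d(b_i,0)\ge\ell_+$. We also have $D(Y)\le D(0)+1-v$. Indeed, if $Y\ge0$, then $d(b_i,Y)\le d(b_i,0)$ and $d(a_i,Y)\le d(a_i,0)+d(0,Y)$, and the case $Y<0$ is symmetric. Therefore,
\[
\tfrac3{2n}\Big(\SC(Y)-\tfrac{17}{12}\SC(0)\Big)\le A-u-\frac v4,\qquad\text{where } A=\frac{17p}{12}-\frac16-\frac{5T}{48}.
\]
After weighting by $1+u$, we see that it suffices to prove
\begin{equation}\label{eq:goal}
\Psi:=\E\Big[(1+u)\Big(u+\frac v4-A\Big)\Big]\ge0.
\end{equation}
We use two lemmas. The first says that intervals that overlap the optimal one must also overlap each other.

\begin{lemma}\label{lem:overlap}
Let $s=\sqrt v$ and $H=\E\big[ss'\,|(I_Y\cap I_{Y'})\setminus I_0|\big]$. Then $\bar u\ge p^2+H$ and $\E[uv]\ge(\E s^3)^2+H$.
\end{lemma}

\begin{proof}
For any function $\theta$ of $Y$, independence and the Cauchy--Schwarz inequality give
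\[
\E\big[\theta\theta'\,|I_Y\cap I_{Y'}\cap I_0|\big]=\int_0^1\big(\E[\theta\,\mathbf 1_{\{t\in I_Y\}}]\big)^2dt\ge(\E[\theta v])^2.
\]
For the first claim, take $\theta=1$ and add the overlap outside $I_0$, whose expectation is at least $H$ because $s\le1$. For the second, note that $\E[uv]=\E\big[\frac{v+v'}2\lambda(Y,Y')\big]\ge\E[ss'\lambda(Y,Y')]$, and take $\theta=s$.
\end{proof}

\begin{lemma}\label{lem:easy}
If $1-\bar u\le\frac98(1-p)+\frac T{10}$, then $\Psi\ge0$.
\end{lemma}

\begin{proof}
The assumption gives
\[
\bar u+\frac p4-A=\frac76(1-p)+\frac{5T}{48}-(1-\bar u)\ge\frac{1-p}{24}.
\]
Moreover, $\Cov(u,u+v/4)=\Var(u+v/8)-\Var(v)/64$ and $\Var(v)\le\E[(1-v)^2]\le1-p$. Hence
\[
\Psi=(1+\bar u)\Big(\bar u+\frac p4-A\Big)+\Cov\Big(u,u+\frac v4\Big)\ge\frac{1-p}{24}-\frac{1-p}{64}\ge0.\qedhere
\]
\end{proof}

We now prove \eqref{eq:goal} in three cases.

\bigskip\noindent{\bf Case 1: $\ell_+<1$.}
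The core lies in $[-\ell_-,\ell_+]\subset(-1,1)$. Let $\alpha(t)=\Pr[Y>t]$ for $t\ge0$, and $\alpha(t)=\Pr[Y\le t]$ for $t<0$. Then
\[
1-p=\E|Y|=\int_{-\ell_-}^{\ell_+}\alpha(t)\,dt,\qquad
1-\bar u\le\E|Y-Y'|=\int_{-\ell_-}^{\ell_+}2\alpha(t)(1-\alpha(t))\,dt.
\]
For every real $\alpha$ we have $2\alpha(1-\alpha)-\frac98\alpha\le\frac{49}{512}<\frac1{10}$. Integrating shows that Lemma~\ref{lem:easy} applies.

\bigskip\noindent{\bf Case 2: $\ell_+=1$ and $p\ge7/8$.}
Let $q=1-p\le1/8$. Lemma~\ref{lem:overlap} gives $1-\bar u\le2q-q^2$. So $1-\bar u-\frac98q\le\frac78q-q^2\le\frac3{32}<\frac T{10}$, and Lemma~\ref{lem:easy} applies again.

\bigskip\noindent{\bf Case 3: $\ell_+=1$ and $p<7/8$.}
Write $\ell=\ell_-$ and $A=B-\frac{5\ell}{48}$, where $B=\frac{68p-13}{48}<1$. Since $u^2\ge2puv-p^2v^2$,
\[
(1+u)\Big(u+\frac v4-B\Big)\ge\Big(2p+\frac14\Big)uv+(1-B)u-p^2v^2+\frac v4-B.
\]
The coefficients of $uv$ and $u$ are positive, and their sum is $\omega=\frac{73+28p}{48}$. From Lemma~\ref{lem:overlap}, the inequality $(\E s^3)^2\ge2p\,\E s^3-p^2$, and $p=\E s^2$, we get
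\[
\E[uv]\ge p^2-2p\,\E[s^2-s^3]+H,\qquad \bar u\ge p^2+H,\qquad \E[v^2]=p-\E[s^2-s^4].
\]
Substituting these yields
\[
\Psi\ge\Psi_0+\frac{5\ell}{48}(1+p^2)+\omega H-\E\Big[s^2(1-s)\Big(p^2(3-s)+\frac p2\Big)\Big],
\]
where
\[
\Psi_0=\omega p^2-p^3+\frac p4-B=\frac{13-56p+73p^2-20p^3}{48}.
\]
Let $\gamma=p^2+p/4$ and $\zeta=s(1-s)(3-s)$. Since $3-s\ge2$, it follows that
\begin{equation}\label{eq:mid}
\Psi\ge\Psi_0+\frac{5\ell}{48}(1+p^2)+\omega H-\gamma\,\E[s\zeta].
\end{equation}

The last term comes from entries that are only partly covered by $I_0$, and we offset it against $H$. Let $r=1-v=1-s^2$. Then $\zeta\le r$, because $s(3-s)\le1+s$. Also $\zeta\le\frac23$: for $s\le\frac13$ we have $\zeta\le\frac29\cdot3$, and for $s\ge\frac13$ we have $\zeta\le\frac14\cdot\frac83$. As $s\zeta$ vanishes when $Y=0$ or $|Y|\ge1$, we can write $\E[s\zeta]=X_++X_-$ with
\[
X_+=\E\big[s\zeta\,\mathbf 1_{\{0<Y<1\}}\big],\qquad X_-=\E\big[s\zeta\,\mathbf 1_{\{-1<Y<0\}}\big].
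\]
If $Y$ and $Y'$ both lie in $(0,1)$ or both lie in $(-1,0)$, then $|(I_Y\cap I_{Y'})\setminus I_0|=\min\{r,r'\}$. In the former case we use $\zeta\zeta'\le\frac23\min\{r,r'\}$. In the latter case $r,r'\le\ell$, so $\zeta\zeta'\le rr'\le\ell\min\{r,r'\}$. By independence,
\[
H\ge\frac32X_+^2+\frac1\ell X_-^2,
\]
where the last term is omitted if $\ell=0$, in which case $X_-=0$. Minimizing the two resulting quadratics in \eqref{eq:mid} gives
\begin{equation}\label{eq:end}
\Psi\ge\Big(\Psi_0-\frac{\gamma^2}{6\omega}\Big)+\ell\,\Big(\frac{5(1+p^2)}{48}-\frac{\gamma^2}{4\omega}\Big),
\qquad\text{where }\ \frac{\gamma^2}{\omega}=\frac{3p^2(4p+1)^2}{73+28p}.
\end{equation}

It remains to check that both brackets are nonnegative. The inequality $4(4p+1)^2\le73+28p$ holds at $p=0$ and $p=1$, and hence on $[0,1]$ by convexity. So $\frac{\gamma^2}{4\omega}\le\frac{9p^2}{48}\le\frac{5(1+p^2)}{48}$, which settles the second bracket. For the first, put $t=2p-1\in[-1,1]$. Then
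\begin{align*}
192\,(73+28p)\Big(\Psi_0-\frac{\gamma^2}{6\omega}\Big)
&=4\,(949-3724p+3737p^2+392p^3-944p^4)\\
&=45-330t+2909t^2-748t^3-236t^4\\
&\ge45-330t+1925t^2.
\end{align*}
The last expression is positive because $330^2<4\cdot45\cdot1925$. Thus \eqref{eq:end} gives $\Psi\ge0$.
\end{proof}

We have $\frac{17}{12}<\frac32-\frac1{2\lfloor n/2\rfloor}$ exactly when $n\ge14$. By Theorem~\ref{thm:universal}, {\sc Trimmed-Pair} then beats every universally truthful mechanism.

The constant in Theorem~\ref{thm:ratio} is within $1/60$ of the best possible one for this mechanism. Suppose that the first $n/2$ agents share a position and the others are spread out to its right with gaps of at least $1$. As $n$ grows, the group is chosen with probability tending to $3/5$, so the ratio tends to $\frac35+2\cdot\frac25=\frac75$.

We close the section with a lower bound. As in the max cost lower bound of \citet{DFV24}, we pull agents apart in small steps. We also average over shifts of the instance, so that nothing beyond truthfulness is required of the mechanism.

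\begin{theorem}\label{thm:tie-lower}
If $n$ is a multiple of $4$, then every truthful-in-expectation mechanism has approximation ratio at least $10/9$ for the social cost.
\end{theorem}

\begin{proof}
Let $n=4m$, and let the ratio be $1+\varepsilon$. Fix integers $K,L\ge2$, and let $h=1/K$, $P=\{h,2h,\dots,Lh\}$ and $P'=P+L+2$. Place the first $2m$ agents at $a\in P$ and the others at $b\in P'$. The optimum is at most $2m$, so the expected coverages of $a$ and $b$ sum to at least $1-\varepsilon$. Hence one of the two halves has expected coverage at least $(1-\varepsilon)/2$ on average over $(a,b)$. Assume that it is the first half; otherwise, exchange the roles of the halves and of $P$ and $P'$ below. Fix $b$ such that the average over $a\in P$ is at least $(1-\varepsilon)/2$.

Split the first half into two groups of $m$ agents. Let $\bx(a,t)$ be the instance with these groups at $a$ and $a+t$, and with the second half at $b$. Let $W_1(a,t)$ and $W_2(a,t)$ be the expected coverages of $a$ and $a+t$ on this instance, and define
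\[
F(t)=\frac1{2L}\sum_{a\in P}\big(W_1(a,t)+W_2(a,t)\big).
\]
We know that $F(0)\ge(1-\varepsilon)/2$. In $\bx(a,1)$ with $a\in P$, the three distinct intervals have disjoint interiors, so their coverages sum to at most $1$. The expected social cost is therefore at least $2m+m(W_1(a,1)+W_2(a,1))$, while the optimum is at most $2m$. Hence $F(1)\le\varepsilon$.

Next, we bound how fast $F$ can fall. For $0\le t\le1-h$, let $c_t=\frac{2-t-2h}{2-t}\in[0,1]$. For every $y$,
\begin{equation}\label{eq:stretch}
\lambda(a-h,y)+\lambda(a+t+h,y)\ge c_t\big(\lambda(a,y)+\lambda(a+t,y)\big).
\end{equation}
Indeed, if $y\in[a-h,a+t+h]$, then the left side is at least $2-t-2h$, and the sum on the right is at most $2-t$ by the triangle inequality. Otherwise, the distances from $y$ are $s$ and $s+t$ on the right, for some $s>h$, and they are $s-h$ and $s+t+h$ on the left. In this case \eqref{eq:stretch} follows from the convexity of $s\mapsto\max\{0,1-s\}$.

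The instance $\bx(a,t)$ arises from $\bx(a-h,t+h)$ by a deviation of the first group, and from $\bx(a,t+h)$ by a deviation of the second. Lemma~\ref{lem:group} and \eqref{eq:stretch} thus give
\[
W_1(a-h,t+h)+W_2(a,t+h)\ge c_t\big(W_1(a,t)+W_2(a,t)\big).
\]
Replacing $a-h$ by $a$ in the first term changes its sum over $P$ by at most $1$. So $F(t+h)\ge c_tF(t)-1/L$. Iterating over $t=0,h,\dots,1-h$, we obtain
\[
\varepsilon\ge F(1)\ge F(0)\prod_{j=0}^{K-1}\frac{2K-j-2}{2K-j}-\frac KL\ge\frac{1-\varepsilon}2\cdot\frac{K-1}{4K-2}-\frac KL.
\]
Letting $L\to\infty$ and then $K\to\infty$ gives $\varepsilon\ge(1-\varepsilon)/8$, that is, $\varepsilon\ge1/9$.
\end{proof}

\section{Max Cost}\label{sec:max}

\citet{DFV24} proved that, for any fixed $k$, returning the $k$-th smallest report is a $2$-approximation for the max cost. Our reduction shows that universally truthful randomization cannot improve on this.

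\begin{theorem}
For every $n\ge2$, every universally truthful mechanism has approximation ratio at least $2$ for the max cost.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduction}, it suffices to consider rank lotteries, for which we use the argument of \citet{DFV24}. Place $\lfloor n/2\rfloor$ agents at $0$ and the rest at $1$. Either reported position has max cost $1$, whereas position $1/2$ has max cost $1/2$.
\end{proof}

\section{Open Problems and Directions}\label{sec:open}

\paragraph{The optimal ratio in expectation.}
For the social cost, the best ratio that truthful-in-expectation mechanisms can guarantee for all $n$ lies between $10/9$ and $17/12$, and we have not determined it. {\sc Trimmed-Pair} gives the same weight to all disjoint pairs. Weights that keep decreasing beyond distance $1$ are a natural candidate for going below $7/5$.

\paragraph{Small populations.}
Our separation needs $n\ge14$, while for $n\le3$ rank lotteries already have ratio $1$. What is the smallest $n$ at which the two notions of truthfulness have different optimal ratios? For $n=4$, the universally truthful optimum is $5/4$, and the truthful-in-expectation optimum lies in $[10/9,5/4]$.

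\paragraph{Unequal lengths.}
All our arguments use the fact that, with equal lengths, the cost is a metric on positions. It would be interesting to know whether overlap-dependent sampling also helps when the lengths are known but unequal.

\end{document}
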